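\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}

\begin{document}

\title{Sharp Complexity and Approximation Thresholds for Recoverable Robust Single Machine Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the complexity of recoverable robust single machine scheduling depends on the recovery budget. In this problem $n$ jobs are sequenced, an adversary picks their processing times from a polytope, and the sequence may then be repaired by $\Delta$ swaps. The aim is to minimise the worst-case total flow time.

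We give a first-stage schedule that is found by one linear program and does not depend on $\Delta$. If $\Delta\ge\lfloor (n+2)/4\rfloor$, it is optimal and has the same worst-case cost as scheduling with perfect information. For every smaller budget the problem is strongly NP-hard. For $\Delta=\lceil\delta n\rceil$ we then determine the threshold of polynomial-time approximability, assuming $\mathrm{P}\ne\mathrm{NP}$. It is an explicit function of $\delta$ that falls from $2$ at $\delta=0$ to $1$ at $\delta=\frac12-\frac{\ln(1+\sqrt2)}{2\sqrt2}\approx0.1884$, and the same schedule attains it asymptotically. These results hold whether or not the swaps have to be disjoint. We also show that under budgeted uncertainty a single swap makes the problem NP-hard.
\end{abstract}

\section{Introduction}

We study the problem $1||\sum C_i$ of minimising the total flow time of $n$ jobs on one machine when the processing times are only known to lie in a polytope. Following the recoverable robust approach of \cite{liebchen2009concept}, a schedule is fixed in advance and can be modified to a limited extent once the processing times are revealed. Our model is that of \cite{bold2020polyhedral}, where the modification consists of at most $\Delta$ swaps. We ask how much a given number of swaps is worth, and how much of this value an efficient algorithm can obtain.

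Without recovery this is the classical min-max problem, which is NP-hard for two scenarios \citep{kouvelis1997robust,yang2002robust}. For an unbounded number of scenarios, \cite{mastrolilli2013single} give a 2-approximation based on linear programming. They also rule out ratios below $6/5$ unless $\mathrm{P}=\mathrm{NP}$, and below $4/3$ under the unique games conjecture. For the budgeted uncertainty sets of \cite{bertsimas2004price}, the min-max problem can be solved in polynomial time \citep{tadayon2015algorithms,bougeret2019robust}.

Much less is known once recovery is allowed. \cite{bold2020polyhedral} note that their problem is NP-hard for $\Delta=0$, derive three mixed-integer programs, and solve budgeted instances with up to 20 jobs. On these instances one swap gave almost all of the benefit of recovery, though the authors expect more swaps to matter for larger $n$. They ask for an accurate method for large instances, and for a treatment of swaps that are not disjoint. \cite{bold2021interval} give a 2-approximation for a model with first-stage costs and interval uncertainty, in which the number of jobs that change position is bounded. \cite{fischer2020investigation} study the corresponding assignment problem. For general recoverable 0--1 problems under polyhedral uncertainty, \cite{hradovich2018robust} prove approximation guarantees that depend on the cost data. We are not aware of an earlier scheduling guarantee that improves with the number of swaps.

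Our results are summarised in Table~\ref{table:summary}. To state them, let
\begin{equation}\label{eq:D}
D(\rho)=\frac{\rho}{2}\int_0^{2/\rho-1}\frac{u}{u+\sqrt{1-u^2}}\,du,\qquad \rho\in[1,2].
\end{equation}
This function decreases from $\delta^*=D(1)\approx0.1884$ to $D(2)=0$. Let $R$ be its inverse on $[0,\delta^*]$, and let $R(\delta)=1$ for $\delta>\delta^*$. We prove that $R(\delta)$ is the approximation threshold of the problem with $\lceil\delta n\rceil$ swaps. It is also the asymptotic worst-case ratio between the recoverable optimum and the optimum under perfect information.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
Budget $\Delta=\lceil\delta n\rceil$ & In polynomial time & NP-hard\\
\midrule
$0\le\delta<\delta^*$ & ratio $R(\delta)+\varepsilon$ & ratio $R(\delta)-\varepsilon$\\
$\delta^*\le\delta<1/4$ & ratio $1+\varepsilon$ & exact solution\\
$\delta\ge1/4$ & exact solution & --\\
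\bottomrule
\end{tabular}
\caption{Complexity under polyhedral uncertainty, for every fixed $\varepsilon>0$.}
\label{table:summary}
\end{table}

The paper is organised as follows. Section~\ref{sec:definition} defines the problem and Section~\ref{sec:general} constructs the first-stage schedule. In Section~\ref{sec:exact} we locate the boundary between the polynomial and the NP-hard cases to within a single swap, and treat budgeted uncertainty. Section~\ref{sec:approx} establishes the approximation threshold. The upper bound comes from a transport problem whose solution pairs positions along a circular arc. The lower bound combines a dual solution of this problem with a hardness theorem of \cite{guruswami2018strong} on hypergraph colouring. Section~\ref{sec:extensions} extends the exact algorithm to parallel machines and to weighted jobs, and Section~\ref{sec:conclusions} concludes.

\section{Problem definition}\label{sec:definition}

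Let $\N=\{1,\dots,n\}$ be the set of jobs, where $n\ge2$. The \emph{rank} of a job is its position counted from the end, so the last job has rank $1$ and the first has rank $n$. We identify a schedule with its vector of ranks. The set $\X$ of schedules then consists of the permutations of $\bm r=(1,\dots,n)^\top$, and the total flow time of $\bm x\in\X$ under processing times $\bm p$ is $\bm p^\top\bm x$. The processing times lie in a non-empty polytope
\[\cU=\{\bm p\in\mathbb R^n_+:\bm A\bm p\le\bm b\},\]
which is given by the rational data $\bm A$ and $\bm b$. An important special case is the budgeted set
\[\cU_B=\Big\{(\hat p_i+\bar p_i\xi_i)_{i\in\N}:\bm\xi\in[0,1]^n,\ \sum_{i\in\N}\xi_i\le\Gamma\Big\}.\]

Given an integer $\Delta\ge0$, let $\X(\bm x)$ be the set of schedules to which $\bm x$ may be recovered. We allow any of the following three rules, each of which is at least as permissive as the one before:
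\begin{enumerate}
\item at most $\Delta$ disjoint pairs of jobs are swapped, as in \cite{bold2020polyhedral};
\item at most $\Delta$ arbitrary swaps are made one after another;
\item at most $2\Delta$ jobs change position, which is the type of rule used in \cite{bold2021interval}.
\end{enumerate}
All results hold for each rule, because the upper bounds only use the first and the lower bounds apply to the third. The recoverable robust problem is
\[\OPT=\min_{\bm x\in\X}\Adv(\bm x),\qquad\text{where}\quad \Adv(\bm x)=\max_{\bm p\in\cU}\min_{\bm y\in\X(\bm x)}\bm p^\top\bm y.\tag{RRS}\]
A lower bound is the worst-case cost under perfect information,
\[\LB=\max_{\bm p\in\cU}\min_{\bm y\in\X}\bm p^\top\bm y.\]

Let $f(\bm y)=\max_{\bm p\in\cU}\bm p^\top\bm y$. This function is non-decreasing and positively homogeneous. As in \cite{buchheim2017min} and \cite{bold2020polyhedral}, the minimax theorem gives
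\begin{equation}\label{eq:minimax}
\Adv(\bm x)=\min_{\bm y\in\conv\X(\bm x)}f(\bm y),\qquad \LB=\min_{\bm y\in\conv\X}f(\bm y).
\end{equation}

For the lower bounds we use the relaxation $\Rel(\bm x)=\min_{\bm y\in\cP(\bm x)}f(\bm y)$, where
\[\cP(\bm x)=\{\bm S\bm x:\bm S\text{ doubly stochastic},\ \operatorname{tr}\bm S\ge n-2\Delta\}.\]
By Birkhoff's theorem, $\cP(\bm x)$ consists of the expectations of random schedules that differ from $\bm x$ in at most $2\Delta$ jobs on average. Hence $\LB\le\Rel(\bm x)\le\Adv(\bm x)$. In the no-case of each reduction we bound $\Rel(\bm x)$ from below for all $\bm x$. Since $\Rel(\bm x)$ can be computed by linear programming, our hardness results apply to finding a first-stage schedule as well as to computing $\OPT$.

\section{A first-stage schedule for all recovery budgets}\label{sec:general}

Dualising the linear program that defines $f$, we obtain
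\begin{equation}\label{eq:lp}
\LB=\min\{\bm b^\top\bm q:\bm A^\top\bm q\ge\bm S\bm r,\ \bm q\ge\bm0,\ \bm S\text{ doubly stochastic}\}.
\end{equation}
Our algorithm solves \eqref{eq:lp}, sets $\bm y^*=\bm S\bm r$, and gives rank $k$ to the job with the $k$-th smallest entry of $\bm y^*$. Ties are broken arbitrarily. We call the resulting schedule $\bm x^*$. When analysing it, we relabel the jobs so that $y^*_1\le\dots\le y^*_n$ and $\bm x^*=\bm r$.

Sorting by a linear programming solution is a standard rounding step \citep{hall1997scheduling}, and \cite{mastrolilli2013single} use it for the min-max problem. What we need to understand is how closely $\bm y^*$ can be reconstructed from $\bm x^*$ by swaps. We first reduce this question to vectors $\bm y^*$ of a simple form.

A \emph{block partition} $\cB$ is a partition of $\{1,\dots,n\}$ into intervals, called blocks. The following description of the sorted part of a permutahedron is known; see \cite{besson2021vertices} and \citet[Theorem~3.1]{burrull2023cubes}. We include a proof. Until Section~\ref{sec:extensions} it is only used with $w_i=1$ and $r_i=i$.

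\begin{lemma}\label{lem:blocks}
Let $w_1,\dots,w_n>0$, $r_1\le\dots\le r_n$ and $y_1\le\dots\le y_n$. Suppose that $s_k=\sum_{i\le k}w_i(y_i-r_i)$ is non-negative for all $k$ and that $s_n=0$. For a block partition $\cB$, let $\bm r^{\cB}$ be obtained by replacing each entry of $\bm r$ by the $\bm w$-weighted mean of $\bm r$ on its block. Then $\bm y$ is a convex combination of the vectors $\bm r^{\cB}$.
\end{lemma}

\begin{proof}
Assume first that $\bm r$ is strictly increasing. The conditions on $\bm y$ imply $r_1\le y_1$ and $y_n\le r_n$, so they define a polytope in the hyperplane $s_n=0$. At a vertex, at least $n-1$ of the inequalities $y_k\le y_{k+1}$ and $s_k\ge0$, $1\le k<n$, are tight. If $s_k=0$, then $s_{k-1}\ge0$ and $s_{k+1}\ge0$ give $y_k\le r_k<r_{k+1}\le y_{k+1}$. Hence for each $k$ exactly one of the two inequalities is tight. Cut $\{1,\dots,n\}$ after each $k$ with $s_k=0$. On each block of this partition $\cB$ the vertex is constant and has the same weighted sum as $\bm r$, so it equals $\bm r^{\cB}$. If $\bm r$ has ties, add $\varepsilon i$ to both $r_i$ and $y_i$ and let $\varepsilon\downarrow0$.
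\end{proof}

Given a schedule $\bm x$, a \emph{plan} is a random matching on the jobs. Its \emph{size} is its expected number of edges, and its \emph{outcome} is the expected vector of ranks after the matched pairs have been swapped.

\begin{lemma}\label{lem:plan}
The outcome of a plan of size at most $\Delta$ lies in $\conv\X(\bm x)$.
\end{lemma}

\begin{proof}
Swapping a matching with incidence vector $\bm z$ gives job $i$ the rank $x_i+\sum_j z_{ij}(x_j-x_i)$, which is affine in $\bm z$. The expected incidence vector of the plan is a point of the matching polytope whose entries sum to at most $\Delta$. As $\Delta$ is an integer, every such point is a convex combination of matchings with at most $\Delta$ edges \citep[Corollary~18.10a]{schrijver2003combinatorial}.
\end{proof}

\begin{cor}\label{cor:reduction}
Suppose that for every block partition $\cB$ there is a plan for $\bm x^*$ of size at most $\Delta$ whose outcome is at most $\alpha\bm r^{\cB}$ in each entry. Then $\Adv(\bm x^*)\le\alpha\,\LB$.
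\end{cor}

\begin{proof}
Any $k$ entries of a point of $\conv\X$ sum to at least $r_1+\dots+r_k$, with equality for $k=n$. Lemma~\ref{lem:blocks} therefore writes $\bm y^*$ as a convex combination of the $\bm r^{\cB}$. By Lemma~\ref{lem:plan}, the same combination of the outcomes is a point $\bm y\in\conv\X(\bm x^*)$, and $\bm y\le\alpha\bm y^*$. By \eqref{eq:minimax}, $\Adv(\bm x^*)\le f(\bm y)\le\alpha f(\bm y^*)=\alpha\,\LB$.
\end{proof}

Randomness is only a device of the analysis. Once $\bm p$ is known, the best disjoint swaps can be found in polynomial time as a cardinality-constrained matching \citep{bold2020polyhedral}, and this recovery meets every guarantee proved in the next two sections.

\section{Complexity of the exact problem}\label{sec:exact}

Throughout this section we write $m=\lfloor n/2\rfloor$ and
\[\Delta^*(n)=\lceil m/2\rceil=\lfloor(n+2)/4\rfloor.\]

\subsection{Budgets at or above the threshold}

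\begin{theorem}\label{thm:exact}
If $\Delta\ge\Delta^*(n)$, then $\Adv(\bm x^*)=\OPT=\LB$. In particular, (RRS) can be solved in polynomial time.
\end{theorem}

\begin{proof}
Let $\cB$ be a block partition. A block $B$ can be reversed by $\lfloor|B|/2\rfloor$ disjoint swaps. Consider the plan that reverses all blocks with probability $1/2$ and otherwise does nothing. Its size is at most $m/2\le\Delta$ and its outcome is $\bm r^{\cB}$. The claim follows from Corollary~\ref{cor:reduction}.
\end{proof}

The weakest of the three heuristics tested by \cite{bold2020polyhedral} computes a scenario $\bm p^*$ that attains $\LB$ and returns an optimal schedule for $\bm p^*$. It is closely related to $\bm x^*$. Since $(\bm p^*,\bm y^*)$ is a saddle point, $\bm y^*$ is a convex combination of optimal schedules for $\bm p^*$. Thus $p^*_i>p^*_j$ implies $y^*_i<y^*_j$, and $\bm x^*$ is itself optimal for $\bm p^*$. The heuristic therefore acquires all the guarantees of this paper when its ties are broken according to $\bm y^*$.

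\subsection{Budgets below the threshold}

To show that no swap can be spared, we group the jobs into pairs $\{2k-1,2k\}$. For $\bm s\in[-1,1]^m$ define $\bm y(\bm s)$ by
\[y(\bm s)_{2k-1}=\frac{4k-1+s_k}{2},\qquad y(\bm s)_{2k}=\frac{4k-1-s_k}{2}\qquad(k=1,\dots,m).\]
Let $c_{2k-1}=c_{2k}=m+1-k$. If $n$ is odd, put $y(\bm s)_n=n$ and $c_n=0$. The schedules that minimise $\bm c^\top\bm y$ are the $\bm y(\bm s)$ with $\bm s\in\{-1,1\}^m$. Hence the points $\bm y(\bm s)$ form the face of $\conv\X$ on which $\bm c^\top\bm y$ takes its minimum value, which we call $c_0$.

\begin{lemma}\label{lem:pairs}
If $\|\bm s\|_1\ge m-2\Delta$, then $\bm y(\bm s)\in\conv\X(\bm x)$ for some $\bm x\in\X$. Conversely, if $\bm y(\bm s)\in\cP(\bm x)$ for some $\bm x\in\X$, then $\|\bm s\|_1\ge m-2\Delta$.
\end{lemma}

\begin{proof}
For the first claim, take $\bm x=\bm y(\bm\sigma)$ with $\bm\sigma\in\{-1,1\}^m$ and $\sigma_ks_k\ge0$. Swap pair $k$ with probability $(1-|s_k|)/2$. This plan has outcome $\bm y(\bm s)$ and size $(m-\|\bm s\|_1)/2$, so Lemma~\ref{lem:plan} applies.

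For the second claim, a random schedule with expectation $\bm y(\bm s)$ takes all its values in the above face. Each job of pair $k$ therefore has any given rank with probability at most $(1+|s_k|)/2$. The expected number of jobs whose rank differs from that in $\bm x$ is thus at least $\sum_k(1-|s_k|)$.
\end{proof}

For example, let $\cU=\{\bm p\ge\bm0:\bm y(\bm0)^\top\bm p\le1\}$, which is a budgeted set with $\Gamma=1$. Here $f(\bm y)=\max_iy_i/y(\bm0)_i$. All points of $\conv\X$ have the same sum, so $\bm y(\bm0)$ is the unique minimiser of $f$. By Lemma~\ref{lem:pairs}, $\OPT>\LB$ whenever $\Delta<\Delta^*(n)$. The threshold in Theorem~\ref{thm:exact} is therefore best possible for every $n$. We now show that it is also the point at which the problem becomes hard.

\begin{theorem}\label{thm:nphard}
Let $\Delta(n)$ be a polynomial-time computable integer function with $0\le\Delta(n)<\Delta^*(n)$ for all sufficiently large $n$. Then (RRS) with $\Delta=\Delta(n)$ is strongly NP-hard.
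\end{theorem}

\begin{proof}
We reduce from 2-colourability of a 3-uniform hypergraph with vertices $1,\dots,\nu$ and edge set $E$ \citep{lovasz1973coverings}. By adding isolated vertices we may assume that $\nu$ is large. Let $m=2\nu+2|E|$ and $n=2m$, and put
\[\theta=m-2\Delta\in\{1,\dots,m\},\qquad\varphi=\min\{\theta-1,\,m-\nu\},\qquad\kappa=\frac{\theta-\varphi}{\nu}\in(0,1].\]
Let $Z=\{\nu+\varphi+1,\dots,m\}$, and consider the following system in $\bm s\in[-1,1]^m$:
\begin{equation}\label{eq:system}
|s_i|\le\kappa\ \ (i\le\nu),\qquad|s_i+s_j+s_k|\le\kappa\ \ (\{i,j,k\}\in E),\qquad s_k=0\ \ (k\in Z).
\end{equation}
Every solution has $\|\bm s\|_1\le\nu\kappa+\varphi=\theta$. Equality requires $s_i=\pm\kappa$ for all $i\le\nu$, and can be attained if and only if the hypergraph is 2-colourable.

Write the first two groups of constraints as $m$ inequalities $\bm a_\ell^\top\bm s\le\kappa$ with $\bm a_\ell\in\{-1,0,1\}^m$. With $\bm e_i$ denoting the unit vectors, let
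\[\bm d_k=\bm e_{2k-1}-\bm e_{2k},\qquad\bm g_\ell=\sum_{k=1}^ma_{\ell k}\bm d_k-\frac{\kappa}{4\ell-1}(\bm e_{2\ell-1}+\bm e_{2\ell}).\]
Then $\bm d_k^\top\bm y(\bm s)=s_k$ and $\bm g_\ell^\top\bm y(\bm s)=\bm a_\ell^\top\bm s-\kappa$. Define
\[\cU=\Big\{(m+2)\bm c+\sum_{\ell=1}^m\lambda_\ell\bm g_\ell+\sum_{k\in Z}\mu_k\bm d_k:\ \bm\lambda\in[0,1]^m,\ \bm\mu\in[-1,1]^Z\Big\}\subseteq\mathbb R^n_+.\]
For $\bm p$ of this form,
\[\lambda_\ell=\frac{4\ell-1}{2\kappa}\big(2(m+2)c_{2\ell}-p_{2\ell-1}-p_{2\ell}\big).\]
After this substitution, $\cU$ is described by $0\le\lambda_\ell\le1$ and by requiring that $(p_{2k-1}-p_{2k})/2-\sum_\ell a_{\ell k}\lambda_\ell$ lies in $[-1,1]$ for $k\in Z$ and is zero for $k\notin Z$. Multiplying by $2(\theta-\varphi)$ gives a system $\bm A\bm p\le\bm b$ with polynomially bounded integer entries.

We have
\[f(\bm y)=(m+2)\bm c^\top\bm y+\sum_{\ell=1}^m\max\{\bm g_\ell^\top\bm y,0\}+\sum_{k\in Z}|\bm d_k^\top\bm y|.\]
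Hence $f\ge(m+2)c_0$ on $\conv\X$, with equality exactly at those $\bm y(\bm s)$ for which $\bm s$ solves \eqref{eq:system}. Since $\bm s=\bm0$ is a solution, $\LB=(m+2)c_0$. If the hypergraph is 2-colourable, Lemma~\ref{lem:pairs} gives $\OPT=\LB$. Otherwise it gives $\Rel(\bm x)>\LB$ for every $\bm x\in\X$.
\end{proof}

Lemma~\ref{lem:pairs} also yields hardness for budgeted uncertainty, where the case $\Delta=0$ is polynomial. The reduction is given in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:budgeted}
(RRS) with budgeted uncertainty is NP-hard, even if $\Gamma=\Delta=1$.
\end{theorem}

\section{Approximability}\label{sec:approx}

In this section we write $\bar u=\sqrt{1-u^2}$ for $u\in[0,1]$, and $u_0=2/\rho-1$ for a given $\rho\in[1,2]$. Rescaling the integral in \eqref{eq:D} gives
\[D(\rho)=\int_0^{1-\rho/2}\frac{w}{w+\sqrt{\rho^2/4-w^2}}\,dw,\]
so $D$ is continuous and strictly decreasing. Substituting $u=\sin t$ in \eqref{eq:D} gives
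\[\delta^*=D(1)=\frac14\int_0^{\pi/2}\Big(\sin t+\cos t-\frac1{\sin t+\cos t}\Big)dt=\frac12-\frac{\ln(1+\sqrt2)}{2\sqrt2}.\]
Further values are listed in Table~\ref{table:values}.

\begin{table}[htb]
\centering
\begin{tabular}{lcccccc}
\toprule
Ratio $\rho$ & 2 & 1.8 & 1.5 & 1.25 & 1.1 & 1\\
Swaps per job $D(\rho)$ & 0 & 0.0052 & 0.0350 & 0.0867 & 0.1367 & 0.1884\\
\bottomrule
\end{tabular}
\caption{The recovery budget needed for a given ratio as $n\to\infty$, rounded to four decimals.}
\label{table:values}
\end{table}

\subsection{Upper bound}

By Corollary~\ref{cor:reduction} we can work on one block at a time. The task is to bring every expected rank below a target $T$, by passing the surplus of the jobs above $T$ to jobs below $T$. Passing one unit between ranks at distance $d$ costs $1/d$ swaps. This suggests using the lowest ranks as partners and, since $1/d$ is convex, pairing in an order-preserving way. Balancing surplus against slack then pairs rank $T(1+u)$ with rank $T(1-\bar u)$.

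\begin{lemma}\label{lem:transport}
Let $\rho\in[1,2]$. For $m$ jobs with ranks $1,\dots,m$ there is a plan of size at most $D(\rho)m$ whose outcome is at most $\rho m/2+1$ in each entry.
\end{lemma}

\begin{proof}
Let $T=\rho m/2$, so that $T(1+u_0)=m$. We represent rank $i$ by the interval $(i-1,i]$. Let $I=\{u\in(0,u_0):T(1+u)>\lceil T\rceil\}$. For $u\in I$ we call the points
\[\xi^+(u)=T(1+u)\qquad\text{and}\qquad\xi^-(u)=T(1-\bar u)\]
partners, and set $\pi(\xi^+(u))=u/(u+\bar u)$ and $\pi(\xi^-(u))=\bar u/(u+\bar u)$. Write $\xi'$ for the partner of $\xi$. For points of $(0,m)$ without a partner, set $\xi'=\xi$ and $\pi(\xi)=0$.

Let $\mu$ be the measure on $I$ with density $Tu/(u+\bar u)$. Its total mass is at most $D(\rho)m$. The derivatives of $\xi^+$ and $\xi^-$ are $T$ and $Tu/\bar u$. The image of $\mu$ under either map therefore has density $\pi$ on the range of that map. For $j\le\lceil T\rceil<i$ let
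\[z_{ij}=\mu\big(\{u\in I:\lceil\xi^+(u)\rceil=i,\ \lceil\xi^-(u)\rceil=j\}\big).\]
The total weight at any rank $i$ is $\int_{i-1}^i\pi(\xi)\,d\xi\le1$. Thus $\bm z$ is a fractional matching in a bipartite graph, and hence the expectation of a random matching. This plan has size $\mu(I)\le D(\rho)m$, and the $i$-th entry of its outcome is
\[\int_{i-1}^i\Big((1-\pi(\xi))\lceil\xi\rceil+\pi(\xi)\lceil\xi'\rceil\Big)d\xi.\]
If $\xi$ has a partner, then $(1-\pi(\xi))\xi+\pi(\xi)\xi'=T$, because partners are at distance $T(u+\bar u)$. If $\xi$ has no partner, then $\xi\le\lceil T\rceil$. In both cases the integrand is at most $T+1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\rho\in[1,2]$ and $\varepsilon>0$. If $\Delta\ge D(\rho)n+1/(4\varepsilon)$, then $\Adv(\bm x^*)\le(\rho+\varepsilon)\LB$. Moreover, $\Adv(\bm x^*)\le2\,\LB$ for every $\Delta\ge0$.
\end{theorem}

\begin{proof}
We verify the hypothesis of Corollary~\ref{cor:reduction}. Let $B=\{\ell+1,\dots,\ell+m\}$ be a block of a block partition, with mean $\beta=\ell+(m+1)/2$. All ranks in $B$ are below $2\beta$, so the empty plan proves the second claim.

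If $\beta<1/(2\varepsilon)$, reverse $B$ with probability $1/2$. This has size at most $m/4$ and outcome $\beta$ on $B$. Such blocks only contain ranks below $1/\varepsilon$, so together they contribute at most $1/(4\varepsilon)$ to the size.

If $\beta\ge1/(2\varepsilon)$, use the plan of Lemma~\ref{lem:transport} shifted by $\ell$. Its outcome on $B$ is at most
\[\ell+\rho m/2+1\le\rho\beta+1/2\le(\rho+\varepsilon)\beta.\]
These blocks together contribute at most $D(\rho)n$ to the size.
\end{proof}

\subsection{A worst-case scenario}

We next show that the plan of Lemma~\ref{lem:transport} is asymptotically optimal, even if the moved jobs may be permuted arbitrarily. To do so we construct processing times under which no recovery gains more than a fixed amount per moved job. These processing times are not monotone in the rank.

\begin{lemma}\label{lem:dual}
For every $\rho\in[1,2)$ there is a piecewise continuous function $\psi:[-1,u_0]\to[0,2]$ with the following properties.
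\begin{enumerate}
\item[(i)] For all points $\xi_1,\dots,\xi_k\in[-1,u_0]$ and every permutation $\sigma$ of $\{1,\dots,k\}$,
\[\sum_{i=1}^k\psi(\xi_i)(\xi_i-\xi_{\sigma(i)})\le\frac k2.\]
\item[(ii)] $\displaystyle\int_{-1}^{u_0}\xi\,\psi(\xi)\,d\xi=\frac2\rho D(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in[0,1]$ let
\[h(u)=\frac1{2\sqrt2}+\int_u^{1/\sqrt2}\frac{dw}{(w+\bar w)^2},\qquad H(u)=\int_0^uh(\bar w)\,dw.\]
The function $h$ is decreasing. It is positive, since $h(1)\ge\frac1{2\sqrt2}-(1-\frac1{\sqrt2})>0$. We claim that
\begin{align}
h(u)+h(\bar u)&=\frac1{u+\bar u},\label{eq:id1}\\
(u+\bar u)h(u)+H(u)-H(\bar u)&=\frac12.\label{eq:id2}
\end{align}
Both identities hold at $u=1/\sqrt2$. On $(0,1)$ we have $d\bar u/du=-u/\bar u$, so both sides of \eqref{eq:id1} have derivative $-(1-u/\bar u)/(u+\bar u)^2$. The left-hand side of \eqref{eq:id2} has derivative $h(u)+h(\bar u)-1/(u+\bar u)$, which vanishes by \eqref{eq:id1}. This proves the claim. Note that \eqref{eq:id1} also gives $h\le1$.

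As $H'$ is positive and increasing, $\Phi(\zeta)=H(|\zeta|)$ is convex on $[-1,1]$. It has the subgradient $-h(u)$ at $-\bar u$, so $\Phi(\zeta)\ge H(\bar u)-h(u)(\zeta+\bar u)$. Together with \eqref{eq:id2} this yields
\[h(u)(u-\zeta)\le\tfrac12-\Phi(u)+\Phi(\zeta)\qquad\text{for }u\in[0,1],\ \zeta\in[-1,1].\]
Let $g(\xi)=h(\xi)$ for $\xi\ge0$ and $g(\xi)=-h(-\xi)$ for $\xi<0$. Since $\Phi$ is even,
\[g(\xi)(\xi-\zeta)\le\tfrac12-\Phi(\xi)+\Phi(\zeta)\qquad\text{for }\xi,\zeta\in[-1,1].\]
When this is summed over the pairs $(\xi_i,\xi_{\sigma(i)})$, the terms in $\Phi$ cancel. Hence $g$ satisfies the inequality in (i).

Now define $\psi(\xi)=\max\{g(\xi)+h(\bar u_0),0\}$. Both $\psi$ and $g-\psi$ are non-decreasing functions of $g$. Fix the points $\xi_i$, and write $G_\psi(\sigma)$ for the sum in (i), with $G_g$ and $G_{g-\psi}$ defined likewise. Choose $\sigma^*$ so that the points $\xi_{\sigma^*(i)}$ are ordered oppositely to the values $g(\xi_i)$. By the rearrangement inequality, $\sigma^*$ maximises both $G_\psi$ and $G_{g-\psi}$. Comparison with the identity permutation shows $G_{g-\psi}(\sigma^*)\ge0$. Therefore
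\[G_\psi(\sigma)\le G_\psi(\sigma^*)\le G_g(\sigma^*)\le k/2,\]
which proves (i).

For (ii), note that $\psi(-v)=h(\bar u_0)-h(v)$ for $v>\bar u_0$ and $\psi(-v)=0$ for $0<v\le\bar u_0$. Substituting $v=\bar u$, for which $v\,dv=-u\,du$, and using \eqref{eq:id1}, we obtain
\begin{align*}
\int_{-1}^{u_0}\xi\,\psi(\xi)\,d\xi&=\int_0^{u_0}u\big(h(u)+h(\bar u_0)\big)du-\int_0^{u_0}u\big(h(\bar u_0)-h(\bar u)\big)du\\
&=\int_0^{u_0}\frac u{u+\bar u}\,du=\frac2\rho D(\rho).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\rho\in[1,2)$ and $0\le\delta<D(\rho)$, and put $\eta=(D(\rho)-\delta)/3$. There is an $n_0$ such that the following holds for all $n\ge n_0$ and $\Delta\le\lceil\delta n\rceil$. For every $\bm x\in\X$ and every $\bm y\in\cP(\bm x)$, more than $\eta n$ entries of $\bm y$ exceed $\rho n/2$.
\end{theorem}

\begin{proof}
Relabel the jobs so that $x_i=i$. Let $T=\rho n/2$, $\xi_i=i/T-1$ and $p_i=\psi(\xi_i)$. If a schedule $\bm x'$ differs from $\bm x$ in $k$ jobs, then Lemma~\ref{lem:dual}(i), applied to these jobs, gives $\bm p^\top(\bm x-\bm x')\le Tk/2$. Taking expectations, $\bm p^\top(\bm x-\bm y)\le T\Delta$.

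The points $\xi_i$ divide $[-1,u_0]$ into steps of length $1/T$. By Lemma~\ref{lem:dual}(ii) and the convergence of Riemann sums, $\sum_i\xi_i\psi(\xi_i)=D(\rho)n+o(n)$. Hence
\[\sum_{i\in\N}p_i(y_i-T)\ge T\sum_{i\in\N}\xi_i\psi(\xi_i)-T\Delta\ge(3\eta-o(1))\,Tn,\]
where the error term does not depend on $\bm x$ or $\bm y$. A term on the left can be positive only if $y_i>T$, and it is at most $2(n-T)\le2T$. For large $n$ there are therefore more than $\eta n$ entries with $y_i>T$.
\end{proof}

This determines the worst-case loss caused by limited recovery.

\begin{cor}\label{cor:gap}
Fix $\delta\ge0$ and let $\Delta=\lceil\delta n\rceil$. As $n\to\infty$, the suprema of $\OPT/\LB$ and of $\Adv(\bm x^*)/\LB$ over all instances with $n$ jobs and $\LB>0$ both tend to $R(\delta)$. The same holds for the suprema over budgeted sets with $\Gamma=1$.
\end{cor}

\begin{proof}
For $\delta=0$ the upper bound is the second claim of Theorem~\ref{thm:upper}. For $\delta>0$, every $\rho\in(R(\delta),2]$ has $D(\rho)<\delta$, so the first claim applies for any fixed $\varepsilon$ once $n$ is large.

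The lower bound is trivial if $\delta\ge\delta^*$. Otherwise let $\cU=\{\bm p\ge\bm0:\sum_ip_i\le1\}$, so that $f(\bm y)=\max_iy_i$ and $\LB=(n+1)/2$. For every $\rho\in[1,R(\delta))$, Theorem~\ref{thm:lower} gives $\OPT>\rho n/2$ for large $n$.
\end{proof}

\subsection{Hardness of approximation}

Corollary~\ref{cor:gap} leaves open the possibility that another algorithm does better relative to $\OPT$. To exclude this, we use the following theorem. A set of vertices of a hypergraph is independent if it contains no edge.

\begin{theorem}[\citealp{guruswami2018strong}]\label{thm:gl}
For all integers $Q,k\ge2$ and every $\varepsilon>0$, it is NP-hard to distinguish between the following cases for a $Qk$-uniform hypergraph $(V,E)$.
\begin{itemize}
\item Yes: there is a colouring of $V$ with $k$ colours in which every edge has at least $Q-1$ vertices of each colour.
\item No: every independent set has at most $\varepsilon|V|$ vertices.
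\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:inapprox}
Let $\delta\in[0,\delta^*)$ be rational and let $1\le\alpha<R(\delta)$. It is NP-hard to approximate (RRS) with $\Delta=\lceil\delta n\rceil$ within a factor of $\alpha$, even if all entries of $\bm A$ and $\bm b$ lie in $\{-1,0,1\}$.
\end{theorem}

\begin{proof}
Fix $\rho\in(\alpha,R(\delta))$. Then $\delta<D(\rho)$, and we take $\eta$ and $n_0$ from Theorem~\ref{thm:lower}. Fix an integer $k\ge2$ with
\begin{equation}\label{eq:k}
\alpha\,(k^2/2+k+1)\le\rho k^2/2.
\end{equation}
Let $(V,E)$ be an instance from Theorem~\ref{thm:gl} with $Q=k$ and $\varepsilon=\eta/2$. Choose a polynomially bounded integer $L\ge\max\{n_0,2|E|/\eta\}$. We create a set $J_v$ of $L$ jobs for each vertex $v$ and one job for each edge $e$, so that $n=L|V|+|E|$. Let
\[\cU=\Big\{\bm p\in\mathbb R^n_+:\ \sum_{e\in E}p_e\le1,\quad\sum_{i\in J_v}p_i\le\sum_{e\ni v}p_e\ \ \forall v\in V\Big\}.\]
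For fixed values $p_e$, the adversary spends the amount available to $J_v$ on a job with the largest $y_i$. What remains is a linear function of $(p_e)_{e\in E}$ on a simplex. For $\bm y\ge\bm0$ we thus have
\[f(\bm y)=\max_{e\in E}\Big(y_e+\sum_{v\in e}\max_{i\in J_v}y_i\Big).\]

In the yes-case, number the colour classes by non-decreasing size. Let $\bm x$ give the lowest ranks to the jobs of the vertices of colour 1, the next ranks to those of colour 2, and so on, with the highest ranks going to the edge jobs. Jobs of colour $j$ then have rank at most $jn/k$. Every edge consists of $k-1$ vertices of each colour and $k$ further vertices. Hence, without any recovery,
\[\OPT\le f(\bm x)\le n+(k-1)\sum_{j=1}^k\frac{jn}k+kn\le(k^2/2+k+1)\,n.\]

In the no-case, take any $\bm x\in\X$ and $\bm y\in\cP(\bm x)$. By Theorem~\ref{thm:lower}, more than $\eta n$ jobs have $y_i>\rho n/2$. At most $|E|\le\eta n/2$ of them are edge jobs. The number of vertices $v$ with $\max_{i\in J_v}y_i>\rho n/2$ therefore exceeds $\eta n/(2L)\ge\varepsilon|V|$. These vertices contain an edge, so $f(\bm y)>\rho k^2n/2$. Hence $\Rel(\bm x)>\rho k^2n/2$ for every $\bm x$.

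By \eqref{eq:k}, an $\alpha$-approximation would distinguish between the two cases.
\end{proof}

We can now state the classification announced in Table~\ref{table:summary}.

\begin{cor}\label{cor:main}
Fix a rational $\delta\ge0$ and consider (RRS) with $\Delta=\lceil\delta n\rceil$. For every $\varepsilon>0$ there is a polynomial-time $(R(\delta)+\varepsilon)$-approximation, and no ratio below $R(\delta)$ is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$. The exact problem is strongly NP-hard if $\delta<1/4$ and polynomially solvable if $\delta\ge1/4$.
\end{cor}

\begin{proof}
By Corollary~\ref{cor:gap}, $\bm x^*$ has the stated ratio once $n$ exceeds a constant that depends only on $\delta$ and $\varepsilon$. Smaller instances are solved by evaluating \eqref{eq:minimax} for every $\bm x\in\X$. The remaining claims follow from Theorems~\ref{thm:inapprox}, \ref{thm:nphard} and~\ref{thm:exact}.
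\end{proof}

\section{Other scheduling problems}\label{sec:extensions}

The constant $1/4$ is not specific to $1||\sum C_i$. Suppose that the jobs are assigned to $n$ slots with weights $0\le r_1\le\dots\le r_n$, that job $i$ costs $p_ir_k$ in slot $k$, and that a swap exchanges the slots of two jobs. This covers total flow time on identical or uniformly related parallel machines. There the $k$-th last position on a machine of speed $v$ has weight $k/v$, and the $n$ positions of smallest weight are optimal in every scenario. We define $\bm x^*$ by \eqref{eq:lp} with the new vector $\bm r$.

\begin{theorem}\label{thm:positional}
For arbitrary slot weights and $\Delta\ge1$,
\[\Adv(\bm x^*)\le\max\Big\{1,\frac n{4\Delta}\Big\}\,\LB.\]
For all $1\le\Delta\le n/4$ there is an instance with $\OPT/\LB=n/(4\Delta)$.
\end{theorem}

With job weights, the effects of disjoint swaps are no longer additive, so Lemma~\ref{lem:plan} is not available. The conclusion of Theorem~\ref{thm:exact} nevertheless remains true.

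\begin{theorem}\label{thm:weighted}
Consider (RRS) with the objective $\sum_iw_iC_i$, where the weights $w_i>0$ are known. If $\Delta\ge\Delta^*(n)$, then $\OPT=\LB$ and an optimal first-stage schedule can be found in polynomial time.
\end{theorem}

Both proofs are given in Appendix~\ref{sec:proofs}.

\section{Conclusions}\label{sec:conclusions}

We have determined the complexity and the approximation threshold of recoverable robust single machine scheduling under polyhedral uncertainty as functions of the recovery budget. With $o(n)$ swaps the worst-case loss against perfect information tends to $2$, so the observed sufficiency of one swap does not extend to all instances. About $0.1884n$ swaps remove the loss asymptotically, and $\lfloor(n+2)/4\rfloor$ swaps remove it exactly. The computational thresholds lie at the same places. None of them moves when the swaps are allowed to overlap, and one linear program gives an asymptotically best possible guarantee for every budget at once.

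Several questions remain. For budgeted uncertainty we have only proved weak NP-hardness, and an approximation scheme for all $\Delta$ is not excluded. It would be interesting to find the analogue of $R$ for other recovery actions, such as adjacent swaps or reinsertions, and for objectives that include a first-stage cost. Finally, \eqref{eq:minimax} depends on the convexity of $\cU$, so discrete budgeted uncertainty will need a different approach.

\appendix

\section{Omitted proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:budgeted}]
We reduce from \textsc{Partition} in the following form: given rationals $a_2,\dots,a_m\in(0,\frac12)$ with sum $2$, decide whether some of them sum to $1$. Any instance can be brought into this form by adding eight equal items, each larger than the original total, and rescaling.

Let $n=2m$, $a_1=1$ and $\gamma_k=a_k/(1-a_k)\in(0,1)$ for $k\ge2$. We use $\bm c$, $c_0$ and $\bm y(\bm s)$ from Section~\ref{sec:exact} and write $t_k=(1+s_k)/2$. Then $y(\bm s)_{2k-1}=2k-1+t_k$ and $y(\bm s)_{2k}=2k-t_k$. For $\Delta=1$, the condition of Lemma~\ref{lem:pairs} becomes
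\begin{equation}\label{eq:one}
\sum_{k=1}^m\min\{t_k,1-t_k\}\le1.
\end{equation}
On $\conv\X$ define
\[v(\bm y)=\bm c^\top\bm y-c_0+\max_{1\le k\le m}\frac{y_{2k}}{2k-a_k}-1,\qquad G(\bm y)=\sum_{k=2}^m\gamma_k(2k-y_{2k-1}).\]
We have $G\le n^2$, and $v\ge0$ because $y_2\ge1$. Moreover, $v(\bm y)=0$ if and only if $\bm y=\bm y(\bm s)$ with $t_k\ge a_k$ for all $k$. For a number $K>0$ to be chosen below, let $\Gamma=1$ and
\[\hat{\bm p}=K\bm c+\sum_{k=2}^m\gamma_k\bm e_{2k-1},\qquad\bar p_{2k}=\frac K{2k-a_k},\qquad\bar p_{2k-1}=0.\]
Then $f(\bm y)=C+Kv(\bm y)-G(\bm y)$, where $C=K(c_0+1)+\sum_{k\ge2}2k\gamma_k$.

Suppose that $\sum_{k\in I}a_k=1$ for some $I\subseteq\{2,\dots,m\}$. Put $t_k=a_k$ for $k\in I$ and $t_k=1$ otherwise. Then \eqref{eq:one} holds, $v=0$ and $G=1$. Hence $\OPT\le C-1$.

Conversely, suppose that $\Rel(\bm x)\le C-1$ for some $\bm x$. The value $\Rel(\bm x)$ is the minimum of $C+K\tau-G(\bm S\bm x)$ over the pointed polyhedron
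\[\{(\bm S,\tau):\bm S\text{ doubly stochastic},\ \operatorname{tr}\bm S\ge n-2,\ \tau\ge v(\bm S\bm x)\}.\]
This polyhedron does not depend on $K$. By Cramer's rule there is an integer $L$, polynomial in the size of the \textsc{Partition} instance and independent of $\bm x$, such that every vertex has $\tau=0$ or $\tau\ge2^{-L}$. We take $K=2^Ln^2$. Vertices with $\tau>0$ then have value at least $C$, so an optimal vertex has $\tau=0$.

This gives a point $\bm y(\bm s)\in\cP(\bm x)$ with $t_k\ge a_k$ for all $k$ and $G\ge1$. For $k\ge2$ and $t\in[a_k,1]$ we have $\gamma_k(1-t)\le\min\{t,1-t\}$, with equality only if $t\in\{a_k,1\}$. By \eqref{eq:one},
\[1\le\sum_{k=2}^m\gamma_k(1-t_k)\le\sum_{k=2}^m\min\{t_k,1-t_k\}\le1.\]
Thus $t_k\in\{a_k,1\}$ for all $k\ge2$, and the items with $t_k=a_k$ sum to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positional}]
We encode a schedule by the vector of slot weights of its jobs. Equation \eqref{eq:minimax}, Lemma~\ref{lem:plan} and Corollary~\ref{cor:reduction} then hold with the same proofs. Let $\rho=\max\{1,n/(4\Delta)\}$. It suffices to find, for each block $B$ with mean weight $\beta$, a plan on $B$ of size at most $|B|/(4\rho)$ and with outcome at most $\rho\beta$.

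Let $I=\{i\in B:r_i>\beta\}$ and $J=\{j\in B:r_j<\beta\}$. Put $u_i=r_i-\beta$ and $v_j=\beta-r_j$, and let $W=\sum_{i\in I}u_i=\sum_{j\in J}v_j$. If $W=0$, no swap is needed. Otherwise let $o_i=\max\{r_i-\rho\beta,0\}\le u_i$ and
\[z_{ij}=\frac{o_iv_j}{W(u_i+v_j)}\qquad(i\in I,\ j\in J).\]
Since $z_{ij}\le\min\{u_i,v_j\}/W$, this is a fractional matching in a bipartite graph, and so it defines a plan. The plan lowers the expected weight of job $i\in I$ by $o_i$ and raises that of job $j\in J$ by at most $v_j$. Its outcome is therefore at most $\rho\beta$.

As $v_j\le\beta$, we have $r_i-\rho\beta\le u_i+v_j-\rho v_j$. The inequality of arithmetic and geometric means gives $4\rho v_jo_i\le(u_i+v_j)^2$. The size of the plan is thus at most
\[\sum_{i\in I}\sum_{j\in J}\frac{u_i+v_j}{4\rho W}=\frac{|I|+|J|}{4\rho}\le\frac{|B|}{4\rho}.\]

For the second claim, take $2\Delta$ slots of weight $1$, give the other slots weight $0$, and let $\cU=\{\bm p\ge\bm0:\sum_ip_i\le1\}$. Then $\LB=2\Delta/n$. A recovery moves at most $2\Delta$ jobs, so at most $\Delta$ jobs pass from weight $1$ to weight $0$. Every $\bm y\in\conv\X(\bm x)$ therefore has an entry of at least $1/2$. Hence $\OPT\ge1/2$, and the first claim gives equality.
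\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
We encode a schedule by the vector $\bm y$ in which $y_i$ is $w_i/2$ plus the total weight of the jobs after job $i$. Its cost is $\bm p^\top(\bm y+\bm w/2)$, and \eqref{eq:minimax} holds with $f(\bm y+\bm w/2)$ in place of $f(\bm y)$. Write $w(J)=\sum_{i\in J}w_i$. Every schedule satisfies the inequalities of \cite{queyranne1993structure},
\[\sum_{i\in J}w_iy_i\ge\sum_{i\in J}\frac{w_i^2}2+\sum_{i,j\in J:\,i<j}w_iw_j=\frac{w(J)^2}2\qquad(J\subseteq\N),\]
with equality if the jobs of $J$ are processed last.

Linear functions can be minimised over $\conv\X$ by Smith's ratio rule. By the equivalence of optimisation and separation \citep{gls1988}, we can therefore solve
\[\LB=\min\{\bm b^\top\bm q:\bm A^\top\bm q\ge\bm y+\bm w/2,\ \bm q\ge\bm0,\ \bm y\in\conv\X\}\]
in polynomial time. Let $\bm y^*$ be optimal, relabel the jobs so that $y_1^*\le\dots\le y_n^*$, and let $\bm x^*$ process them in the order $n,\dots,1$. Lemma~\ref{lem:blocks} applies with $\bm r=\bm x^*$. It remains to show that $\bm r^{\cB}\in\conv\X(\bm x^*)$ for each block partition $\cB$.

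For a block $B$, let $J_B$ be the set of jobs whose index is smaller than all indices in $B$. On $B$, the vector $\bm r^{\cB}$ equals
\[\frac{w(J_B\cup B)^2-w(J_B)^2}{2w(B)}=w(J_B)+\frac{w(B)}2.\]
Reversing every block takes at most $\lfloor n/2\rfloor$ disjoint swaps. Split these into two sets of at most $\Delta^*(n)$ swaps each, and let $\bm y^1,\bm y^2\in\X(\bm x^*)$ result from applying the first and the second set, respectively. Inside each block, $\bm y^1$ and $\bm y^2$ process the jobs in opposite orders. For $i\in B$, every other job of $B$ thus follows $i$ in exactly one of the two schedules, and $y^1_i+y^2_i=2w(J_B)+w(B)$. Hence $\bm r^{\cB}=(\bm y^1+\bm y^2)/2$. It follows that $\bm y^*\in\conv\X(\bm x^*)$, and so $\Adv(\bm x^*)=\LB$.
\end{proof}

\end{document}
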